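# Dynamic Equilibria in Time-Varying Networks: Existence for Integrable Data and Unique Arrival Times for Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash flows over time describe selfish traffic in networks of fluid queues. Pham and Sering proved that they exist for a single commodity when capacities and speed limits are strictly positive and all data are right-constant in time. We strengthen this theorem in two ways. First, Nash flows over time exist for finitely many commodities and arbitrary non-negative, locally integrable capacities, speed limits and inflow rates. Roads may close temporarily or forever, and nobody passes a road while it is closed. Second, consider a single commodity with right-analytic data, where speed limits are positive and a closed road reopens only with a jump in capacity. Then all Nash flows over time have the same earliest arrival times for as long as the sink can be reached, and these times are right-analytic. This applies to every instance of Pham and Sering, and also to constant networks with, for example, a piecewise linear inflow rate. The uniqueness proof compares an arbitrary equilibrium with an analytic one by means of an entropy inequality.

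## 1 Introduction

The conditions on a road network change during the day. Demand rises and falls gradually, traffic lights switch capacities off and on, and a flood can remove a road for good. An equilibrium model is useful in such situations only if it has a solution, and it predicts travel times only if all solutions agree on them.

Pham and Sering [17] introduced time-dependent capacities and speed limits into the fluid queuing model and constructed an equilibrium phase by phase. Their construction needs data that are constant on a right neighborhood of every point in time, so it does not cover gradual change. It also needs positive capacities, so it does not cover closures. Finally, it leaves open whether other equilibria produce other travel times. This paper addresses all three points.

### 1.1 Related Work

Flows over time are due to Ford and Fulkerson [10], and the queuing model to Vickrey [20]. Koch and Skutella [13] described the derivatives of dynamic equilibria in constant networks as thin flows with resetting. Cominetti, Correa and Larré [7] proved that thin flows exist. They also obtained equilibria for $L^p$ inflow rates and several commodities; see also Sering [19].

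Two general existence theorems are close to our first result. Meunier and Wagner [14] work with path flows given by measures, a formulation we adopt. They require travel times that are finite, bounded away from zero, and continuous in both time and flow. Graf, Harks and Markl [11] give an abstract fixed point theorem for $L^p$ flows with $1<p<\infty$. They apply it to Vickrey queues with constant positive capacities, allowing zero transit times. From them we take the idea of finding the network loading and the route choice in one fixed point. With closures, travel times are discontinuous and possibly infinite. What we add is a semicontinuity argument that overcomes this, in the spirit of Reny's work on discontinuous games [18].

For piecewise constant inflow, arrival times are unique among right-continuous equilibria [7]. Olver, Sering and Vargas Koch [16] proved uniqueness among all equilibria for constant networks with constant inflow, extending a potential of Cominetti, Correa and Olver [8]. Their argument is local, so we claim no novelty for piecewise constant inflow and positive capacities with constant transit times. However, it relies on a scale invariance that is lost when the data vary continuously, and it does not treat changing speed limits. Recent work on non-uniform inflow is still confined to the piecewise constant case [4].

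Our potential is a time-dependent relative of those in [8, 16]. Its analysis uses logarithms of label derivatives as node potentials, much as logarithms of prices appear in the convex program of Devanur, Garg and Végh [9]. Thin flows were recently identified with equilibria of linear exchange markets by Cominetti et al. [6], and the number of phases can be infinite [15]. The plan of constructing an analytic solution and comparing every other solution with it follows Ballard's work on mechanical systems with unilateral constraints [2].

### 1.2 Overview and Contribution

Section 2 defines flow dynamics that allow vanishing capacities and speeds. Section 3 proves that multi-commodity Nash flows over time exist for all non-negative locally integrable data (Theorem 1). Compared with [17, Theorem 4], this drops right-constancy, positivity, the divergence of the integrals of the data, and the restriction to one commodity.

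Section 4 studies a single phase with analytic data. We construct an analytic solution (Theorem 2) and show that every Lipschitz solution has the same labels (Theorem 3). Section 5 deduces uniqueness of arrival times for one commodity under the analyticity assumption (A) stated there (Theorem 4). It also shows that the arrival times at the sink are stable under weak perturbations of the data (Theorem 5), and it ends with an example. The proofs of three technical lemmas are in the appendix.

## 2 Flow Dynamics

Let $G=(V,E)$ be a finite directed graph. Each of finitely many commodities $i$ has a source $s_i$, a sink $t_i\ne s_i$ reachable from $s_i$, and a locally integrable inflow rate $r_i\colon[0,\infty)\to[0,\infty)$. Each arc $e$ has a locally integrable capacity $\nu_e\colon[0,\infty)\to[0,\infty)$. We put
$$R_i(\theta)=\int_0^\theta r_i,\qquad N_e(\theta)=\int_0^\theta\nu_e ,$$
and write $dR_i$ and $dN_e$ for the corresponding measures.

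**Speed limits.** A particle entering $e$ at time $\theta$ reaches the queue at the head of $e$ at time $a_e(\theta)\in[\theta,\infty]$. We assume only that $a_e$ is non-decreasing and right-continuous, and we set $a_e(\infty)=\infty$. Every locally integrable speed limit $\lambda_e\ge0$ on an arc of unit length gives such a function:
$$a_e(\theta)=\inf\Big\{\xi\ge\theta:\int_\theta^\xi\lambda_e>1\Big\},\qquad\inf\emptyset=\infty .$$
In the setting of [17] this is $\theta+\tau_e(\theta)$.

**Exit times.** Let $F_e$ be the cumulative inflow into $e$, a continuous non-decreasing function with $F_e(0)=0$. If $a_e(\theta)=\infty$, the exit time is $T_e(\theta)=\infty$. Otherwise we define
$$H_e(\theta)=\sup_{0\le\eta\le\theta}\big\{N_e(a_e(\eta))+F_e(\theta)-F_e(\eta)\big\},\qquad T_e(\theta)=\inf\{\xi\ge0:N_e(\xi)>H_e(\theta)\}.\tag{1}$$
This is the usual reflection formula for a point queue (see, e.g., [12]). The particle finds a queue of size $H_e(\theta)-N_e(a_e(\theta))$. It leaves once this queue has been served and the arc is open.

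The function $T_e$ is non-decreasing and satisfies $T_e\ge a_e$. Moreover, $N_e(T_e(\theta))=H_e(\theta)$ whenever $T_e(\theta)<\infty$. Let $\eta_1\le\eta_2$ with $a_e(\eta_2)<\infty$, and let $\Delta$ denote the increment between these times. Splitting the supremum at $\eta_1$ gives
$$\Delta F_e\le\Delta H_e\le\Delta F_e+\big[N_e(a_e(\eta_2))-H_e(\eta_1)\big]^+.\tag{2}$$

The strict inequality in (1) matters only if the capacity vanishes, and then it is needed. Take two parallel arcs with transit times $1$ and $2$ and unit capacities, except that the first is closed until time $10$. Send flow at rate $1$ during $[0,1)$. If a particle could pass a closed arc whose queue is empty, the first arc would be quicker when unused and slower when used. No equilibrium would exist.

For a measure $\rho$ on $[0,\infty)$, let $(T_e)_\#\rho$ be its image under $T_e$, with the mass sent to $\infty$ discarded.

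**Lemma 1.** *For every arc $e$:*

1. *$(T_e)_\#dF_e\le dN_e$.*
2. *For $dF_e$-almost all $\theta$ with $T_e(\theta)<\infty$, we have $T_e(\eta)<T_e(\theta)$ for all $\eta<\theta$.*

Exit times are not continuous. The next lemma shows that they are upper semicontinuous everywhere, and continuous for almost all flow that actually uses the arc.

We write $(N^n,a^n,F^n)\to(N,a,F)$ if $N^n\to N$ and $F^n\to F$ pointwise and $a^n\to a$ at the continuity points of $a$. Convergence of measures is vague convergence on $[0,\infty)$.

**Lemma 2.** *For every triple $(N,a,F)$ there is a $dF$-null set $Z\subseteq[0,\infty)$ such that the following holds whenever $(N^n,a^n,F^n)\to(N,a,F)$.*

1. *If $\theta^n\to\theta$ in $[0,\infty]$, then $\limsup T^n(\theta^n)\le T(\theta)$.*
2. *If in addition $\theta\notin Z$, then $T^n(\theta^n)\to T(\theta)$.*
3. *If $\rho^n\to\rho$ and $\rho\le dF$, then $T^n_\#\rho^n\to T_\#\rho$.*

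Both lemmas are derived from (1) and (2) in the appendix.

**Flows over time.** Let $\mathcal P_i$ be the set of simple $s_i$-$t_i$-paths. Paths of different commodities are regarded as different. For $P=(e_1,\dots,e_k)$, a measure $\mu_{P,0}$ records the departure times of the flow on $P$, and $\mu_{P,j}$ records the times at which this flow leaves $e_j$. Let $X$ be the set of all families $\mu=(\mu_{P,j})$ of non-negative measures on $[0,\infty)$ with
$$\sum_{P\in\mathcal P_i}\mu_{P,0}=dR_i,\qquad\mu_{P,j}\le dN_{e_j}\quad(j\ge1).$$
Each $\mu\in X$ defines cumulative inflows
$$F_e(\theta)=\sum_{(P,j):\,e_j=e}\mu_{P,j-1}([0,\theta]),$$
and hence exit times $T_e$ and path arrival times $T_P=T_{e_k}\circ\dots\circ T_{e_1}$. We call $\mu$ a *feasible flow over time* if $\mu_{P,j}=(T_{e_j})_\#\mu_{P,j-1}$ for all $P$ and all $j\ge1$.

## 3 Nash Flows Over Time

A path $P\in\mathcal P_i$ is *optimal at $\theta$* if $T_P(\theta)\le T_Q(\theta)$ for all $Q\in\mathcal P_i$. In particular, every path is optimal for a particle that cannot reach its sink at all.

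**Definition 1 (Nash flow over time).** A feasible flow over time $\mu$ is a *Nash flow over time* if every path $P$ is optimal at $\mu_{P,0}$-almost every $\theta$.

A sequence of instances with the same graph and terminals *converges* if $N_e^n\to N_e$ and $R_i^n\to R_i$ pointwise and $a_e^n\to a_e$ at the continuity points of $a_e$.

**Lemma 3.** *Let $\mu$ be a feasible flow over time. Consider sequences of instances converging to the given one, with families $\mu^n\in X^n$ converging to $\mu$ and times $\theta^n\to\theta$.*

1. *For every path $Q$, we have $\limsup T^n_Q(\theta^n)\le T_Q(\theta)$.*
2. *For all $\theta$ outside a $\mu_{P,0}$-null set that does not depend on the sequences, $T^n_P(\theta^n)\to T_P(\theta)$. For such $\theta$, if $P$ is optimal at $\theta^n$ under $\mu^n$ for all large $n$, then $P$ is optimal at $\theta$ under $\mu$.*

*Proof.* The limit measures have no atoms, so $F_e^n\to F_e$ pointwise. Part 1 follows arc by arc from Lemma 2(1) and the monotonicity of exit times.

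Since $\mu$ is feasible, the finite times at which the flow on $P$ enters $e_j$ have distribution $\mu_{P,j-1}\le dF_{e_j}$. For $\mu_{P,0}$-almost all $\theta$, all entry times therefore avoid the null sets of Lemma 2. Hence Lemma 2(2) applies arc by arc. If $P$ is optimal at $\theta^n$, then
$$T_P(\theta)=\lim T_P^n(\theta^n)\le\limsup T^n_Q(\theta^n)\le T_Q(\theta)$$
for every path $Q$ of the same commodity. ∎

**Theorem 1.** *A Nash flow over time exists for finitely many commodities with arbitrary non-negative, locally integrable inflow rates, capacities and speed limits. More generally, the speed limits may be replaced by any non-decreasing right-continuous functions $a_e$ with $a_e(\theta)\in[\theta,\infty]$.*

*Proof.* We use the Kakutani–Fan–Glicksberg theorem [1, Corollary 17.55]. It states that a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are non-empty and convex. In the vague topology, $X$ is non-empty, convex, compact and metrizable.

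For each path $P$, let $O_P\subseteq X\times[0,\infty)$ be the *closure* of the set of pairs $(\mu,\theta)$ such that $P$ is optimal at $\theta$ under $\mu$. Let $O_P(\mu)$ be its section at $\mu$. Define $\Gamma(\mu)$ as the set of all $\tilde\mu\in X$ such that, for every $P$,
$$\tilde\mu_{P,0}\text{ is concentrated on }O_P(\mu),\qquad\tilde\mu_{P,j}=(T_{e_j})_\#\mu_{P,j-1}\quad(j\ge1),$$
where the exit times are those of $\mu$.

The set $\Gamma(\mu)$ is convex. It is non-empty, because the closed sets $O_P(\mu)$ with $P\in\mathcal P_i$ cover $[0,\infty)$, and because $(T_{e_j})_\#\mu_{P,j-1}\le dN_{e_j}$ by Lemma 1.

To see that the graph is closed, let $\mu^n\to\mu$ and $\tilde\mu^n\to\tilde\mu$ with $\tilde\mu^n\in\Gamma(\mu^n)$. The equations for $j\ge1$ pass to the limit by Lemma 2(3). If $\theta\notin O_P(\mu)$, a neighborhood of $(\mu,\theta)$ misses $O_P$. So some relatively open interval around $\theta$ is $\tilde\mu^n_{P,0}$-null for all large $n$, and hence $\tilde\mu_{P,0}$-null. Thus $\tilde\mu\in\Gamma(\mu)$.

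Let $\mu$ be a fixed point of $\Gamma$. It is feasible. For $\mu_{P,0}$-almost every $\theta$, the pair $(\mu,\theta)$ is a limit of pairs at which $P$ is optimal. By Lemma 3(2), applied with a constant sequence of instances, $\mu$ is a Nash flow over time. ∎

**Earliest arrival times.** Now consider a single commodity with source $s$, sink $t$ and inflow rate $r$. The *label* $\ell_v(\theta)$ is the minimum of $T_P(\theta)$ over all $s$-$v$-paths $P$. Labels are non-decreasing, and they are right-continuous by Lemma 2(1). They satisfy
$$\ell_s(\theta)=\theta,\qquad\ell_v(\theta)=\min_{e=uv}T_e(\ell_u(\theta))\quad(v\ne s).\tag{3}$$
The set on which $\ell_t$ is finite is an interval $[0,\Theta)$ with $\Theta\in[0,\infty]$. The *underlying static flow* $x_e(\theta)=\sum_{P\ni e}\mu_{P,0}([0,\theta])$ has value $R(\theta)$, and $0\le x_e'\le r$ almost everywhere.

Let $o_e(\xi)=\inf\{\zeta:N_e(\zeta)>N_e(\xi)\}$ be the first time from $\xi$ on at which $e$ is open. We set $o_e(\infty)=\infty$ and $\ell_v(0-)=0$.

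**Lemma 4.** *A single-commodity Nash flow over time has the following properties.*

1. *Almost all flow departing at a time $\theta<\Theta$ reaches each node $v$ of its path at time $\ell_v(\theta)$.*
2. *For $e=uv$ and $\theta<\Theta$, the cumulative inflow of $e$ at time $\ell_u(\theta)$ and its cumulative outflow at time $\ell_v(\theta)$ both equal $x_e(\theta)$, whenever the respective time is finite.*
3. *For $e=uv$ and all finite $\theta\le\Theta$,*
$$T_e(\ell_u(\theta))=o_e\big(\max\{a_e(\ell_u(\theta)),\,\ell_v(\theta-)\}\big).\tag{4}$$

The proof is in the appendix. Equation (4) shows that the labels carry all relevant information about the past, even across jumps.

**Remark.** Under the assumptions of [17], Definition 1 describes the same equilibria as the arc-based definition given there, except that we impose no boundedness on flow rates. (They are bounded if the data are.) Formula (1) solves the queue dynamics of [17], and the label of a particle there is our label at its departure time. Lemma 4(2) is the equilibrium characterization in [17, Lemma 3]. Conversely, in an arc-based equilibrium, $x'(\theta)$ is an $s$-$t$-flow on the acyclic set of active arcs. Decomposing it greedily in a fixed order of paths gives measurable path rates, and hence measures $\mu_{P,0}$. Their images under the labels along $P$ form a Nash flow over time in our sense with the same arc flows.

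## 4 Thin Flows with Analytic Data

This section treats one phase, with all times and flow volumes measured from its beginning. Let $G'=(V',E')$ be an acyclic graph in which every node lies on an $s$-$t$-path, and let $E^*\subseteq E'$ be a set of *resetting* arcs. We are given functions $b$, $N_e$ and $a_e$ that are analytic near $0$ and satisfy:

- $b(0)=0<b'(0)$;
- $N_e(0)=0<N_e'(0)$ for all $e\in E'$;
- $a_e(0)=0<a_e'(0)$ for $e\notin E^*$, and $a_e\equiv-1$ for $e\in E^*$.

The last convention expresses that a resetting arc keeps its queue during the phase.

**Definition 2 (Thin flow trajectory).** A *thin flow trajectory* consists of non-decreasing Lipschitz functions $x_e$ and $\ell_v$ on some interval $[0,\alpha]$ with $\alpha>0$. They vanish at $0$ and satisfy the following conditions, where $D_e=\ell_v-a_e\circ\ell_u$ for $e=uv$.

- **(L1)** $\ell_s=b$, and $x(\phi)$ is a static $s$-$t$-flow of value $\phi$.
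- **(L2)** For every $\phi$, every node $v\ne s$ has an incoming arc with $D_e(\phi)\ge0$.
- **(L3)** Almost everywhere, $x_e'\le(N_e\circ\ell_v)'$. Equality holds where $D_e>0$, and $x_e'=0$ where $D_e<0$.

For linear data, a thin flow with resetting in the sense of [17], multiplied by $\phi$, is such a trajectory.

We use repeatedly that an analytic function has a constant sign ($+$, $0$ or $-$) on some interval $(0,\alpha]$. If the function vanishes at $0$, its derivative has the same sign for small $\alpha$.

**Theorem 2.** *There is an analytic thin flow trajectory $(\bar x,\bar\ell)$, and it satisfies $\bar\ell_v'(0)>0$ for all $v\in V'$.*

*Proof.* **A static problem.** Fix a small $\phi>0$. To a static $s$-$t$-flow $x$ of value $\phi$ we assign the labels
$$\ell_s=b(\phi),\qquad\ell_v=\min_{e=uv}\max\{a_e(\ell_u),N_e^{-1}(x_e)\}.$$
They are non-negative, of size $O(\phi)$, and continuous in $x$. As in [7, 17], map $x$ to the set of flows of value $\phi$ that use only arcs attaining these minima. This correspondence has non-empty convex values and a closed graph, so it has a fixed point. At the fixed point, (L2) holds and
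$$0\le x_e\le N_e(\ell_v),\qquad D_e>0\Rightarrow x_e=N_e(\ell_v),\qquad D_e<0\Rightarrow x_e=0.\tag{5}$$

Keep $\ell$ fixed and shift flow around undirected cycles until the arcs with $0<x_e<N_e(\ell_v)$ form a forest. Extend it to a maximal forest $B$ among the arcs with $D_e=0$. Let $S$ be the set of arcs outside $B$ with $x_e=N_e(\ell_v)$.

Every non-empty union of components of $(V',B)$ that avoids $s$ is entered by an arc of $S$. Indeed, by (L2) it is entered by an arc with $D_e\ge0$, and $D_e=0$ is excluded by the maximality of $B$.

**Analytic dependence on $\phi$.** The pair $(x,\ell)$ solves the square system consisting of the flow balance equations at all nodes other than $s$, together with
$$\ell_s=b(\phi),\quad\ell_v=a_e(\ell_u)\ \ (e\in B),\quad x_e=N_e(\ell_v)\ \ (e\in S),\quad x_e=0\ \ (e\notin B\cup S).\tag{6}$$
For $\phi=0$, this system is solved by $(x,\ell)=0$. We claim that its Jacobian with respect to $(x,\ell)$ is invertible there.

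Let $(\dot x,\dot\ell)$ be in the kernel. Then $\dot x$ is a circulation, $\dot\ell_s=0$, and $\dot\ell$ has constant sign on each component of $B$. Suppose that $Y=\{v:\dot\ell_v>0\}$ is non-empty. Arcs entering $Y$ have $\dot x_e\ge0$, strictly so for those in $S$, of which there is at least one. Arcs leaving $Y$ have $\dot x_e\le0$. This is impossible for a circulation. By symmetry, $\dot\ell=0$. So $\dot x$ is a circulation on the forest $B$ and vanishes as well.

Some pair $(B,S)$ occurs for a sequence $\phi_n\downarrow0$. The analytic implicit function theorem gives an analytic solution $(\bar x,\bar\ell)$ of its system, which agrees with the static solutions at $\phi_n$ for large $n$. The functions
$$\bar\ell_v,\qquad\bar x_e,\qquad N_e\circ\bar\ell_v-\bar x_e,\qquad\bar D_e=\bar\ell_v-a_e\circ\bar\ell_u$$
have constant signs on some $(0,\alpha]$, so (L2) and (5) hold on this whole interval. Functions of the first three kinds are non-negative and vanish at $0$, so they are non-decreasing for small $\alpha$. This gives (L3).

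**Positive derivatives.** One unit of $\bar x'(0)$ enters $t$, so $\bar\ell_t'(0)>0$. Suppose that $e=uv$ satisfies $\bar\ell_v'(0)>0=\bar\ell_u'(0)$. Then $u\ne s$ and $\bar D_e>0$ on $(0,\alpha]$, so $\bar x_e'(0)>0$. Hence $\bar x'(0)$ is positive on some arc entering $u$, which forces $\bar\ell_u'(0)>0$, a contradiction. Since every node reaches $t$, the claim follows. ∎

**Theorem 3.** *Every thin flow trajectory $(x,\ell)$ satisfies $\ell=\bar\ell$ on some interval $[0,\alpha]$ with $\alpha>0$.*

*Proof.* We shrink $\alpha$ when necessary. The letters $C$ and $\kappa$ denote positive constants that do not depend on $\phi$ and may change from line to line.

**Step 0: Change of clocks.** We measure time at each node by the analytic trajectory. Put
$$m_v=\bar\ell_v^{-1}\circ\ell_v,\qquad p_v=m_v',\qquad\delta(\phi)=\max_v|m_v(\phi)-\phi| .$$
The functions $m_v$ are Lipschitz, say $0\le p_v\le K$, and $p_s=1$. We must show that $\delta=0$ near $0$.

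For $e=uv$, define the non-negative analytic functions
$$y_e=\bar x_e',\qquad c_e=(N_e\circ\bar\ell_v)',\qquad k_e=c_e-y_e .$$
Let $\tilde a_e=\bar\ell_v^{-1}\circ a_e\circ\bar\ell_u$ for $e\notin E^*$, and $\tilde a_e\equiv-1$ for $e\in E^*$. The function $\phi-\tilde a_e(\phi)$ has the sign of $\bar D_e$. Hence (L3) and analyticity give, on a right neighborhood of $0$,
$$y_e\not\equiv0\ \Rightarrow\ \tilde a_e\le\mathrm{id},\ \ \tilde a_e'\le1;\qquad\qquad k_e\not\equiv0\ \Rightarrow\ \tilde a_e\ge\mathrm{id},\ \ \tilde a_e'\ge1.\tag{7}$$

Finally, put
$$d_e=m_v-\tilde a_e(m_u),\qquad g_e=\tilde a_e'(m_u),\qquad\hat c_e=c_e(m_v),$$
and write $d_e^\pm=\max\{\pm d_e,0\}$. The function $d_e$ has the sign of $D_e$. So (L3) says that $x_e'\le\hat c_ep_v$, with equality if $d_e>0$, and that $x_e'=0$ if $d_e<0$. We also have $\hat c_e\ge\kappa$ and $|\hat c_e-c_e|\le C\delta$. By (7),
$$k_e\not\equiv0\ \Rightarrow\ d_e^+\le2\delta,\qquad\qquad y_e\not\equiv0\ \Rightarrow\ d_e^-\le2\delta.\tag{8}$$

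Define $\sigma\ge0$ by $\sigma^2=\sum_e\sigma_e^2$, where
$$\sigma_e^2=\begin{cases}(p_v-p_u)^2&\text{if }d_e>0,\text{ or if }d_e=0\text{ and }g_e\le1,\\ x_e'\,(p_v-p_u)^2&\text{otherwise.}\end{cases}$$
Since $x_e'\le1$, we always have $\sigma_e^2\ge x_e'(p_v-p_u)^2$.

**Step 1: An entropy inequality.** We show that almost everywhere
$$\sum_e\big(k_e\,(d_e^+)'+y_e\,(d_e^-)'\big)+\kappa\sigma^2\le C\delta^2.\tag{9}$$
If $x_e'>0$, then $p_v>0$. In that case $p_u>0$ as well, because $u=s$ or some flow enters $u$. We may therefore define
$$J_e=x_e'\log\frac{p_v}{p_u}-y_e(p_v-p_u),$$
where the first term is $0$ if $x_e'=0$. Both $x'$ and $y$ are $s$-$t$-flows of value $1$, so
$$\sum_eJ_e=\log p_t-(p_t-1)\le0 .$$
It thus suffices to prove, for each arc, that
$$J_e\ge k_e(d_e^+)'+y_e(d_e^-)'+\kappa\sigma_e^2-C\delta^2.\tag{10}$$

Taylor's theorem gives $p\log(p/q)\ge p-q+(p-q)^2/(2K)$ for $p,q\in(0,K]$. The inequality also holds for $p=0$ and $q\in[0,K]$, with left side $0$. We combine it with $|\hat c_e-c_e|\le C\delta$ and Young's inequality. If $p_u>0$ or $p_v=0$, this yields
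$$\hat c_e\,p_v\log\frac{p_v}{p_u}-y_e(p_v-p_u)\ \ge\ k_e(p_v-p_u)+\kappa(p_v-p_u)^2-C\delta^2.\tag{11}$$
Note that $d_e'=p_v-g_ep_u$. There are three cases.

*Case $d_e>0$.* Here $J_e$ is the left side of (11). By (7), $k_e(p_v-p_u)\ge k_e(p_v-g_ep_u)=k_e(d_e^+)'$. This proves (10).

*Case $d_e<0$.* Here $x_e'=\sigma_e=0$. By (7), $J_e=y_e(p_u-p_v)\ge y_e(g_ep_u-p_v)=y_e(d_e^-)'$.

*Case $d_e=0$.* The arc is not resetting, so $g_e>0$. Almost everywhere on this set, $(d_e^+)'=(d_e^-)'=0$ and $p_v=g_ep_u$. If $g_e=1$ or $p_u=0$, then $J_e=\sigma_e=0$. So assume $p_u>0$.

- If $g_e<1$, then $k_e=0$ by (7), and $x_e'\log g_e\ge\hat c_ep_v\log g_e$. Now (10) follows from (11).
- If $g_e>1$, then $y_e=0$ by (7), and $J_e=x_e'\log g_e\ge x_e'(p_v-p_u)/p_v\ge\sigma_e^2/K^2$.

This proves (9).

**Step 2: The quantity $\sigma$ controls the growth of $\delta$.** We show that almost everywhere
$$\delta'\le C\sigma.\tag{12}$$
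Take an interior point $\phi$ at which $\delta$ and all $m_v$ are differentiable and the almost-everywhere statements above hold.

Suppose first that $\phi-m_v(\phi)=\delta(\phi)$ for some $v$. Then $\delta'=1-p_v$. By (L2) there is an $s$-$v$-path of arcs with $d_e\ge0$. Along each such arc, $p$ drops by at most $\sigma$; when $d_e=0$ and $g_e>1$, it does not drop at all. Hence $1-p_v\le|V'|\sigma$.

Otherwise $\delta(\phi)>0$, and $Y=\{v:m_v(\phi)-\phi=\delta(\phi)\}$ is non-empty and avoids $s$. By (L2) for the analytic trajectory, some arc $e=uv$ entering $Y$ has $\tilde a_e\le\mathrm{id}$. Then $d_e\ge m_v-m_u>0$, so $x_e'=\hat c_ep_v$.

We have $\delta'=p_v-1$, so we may assume $p_v>1$, which gives $x_e'\ge\kappa$. Decompose $x'$ into at most $|E'|$ paths. One of the paths through $e$ carries at least $\kappa/|E'|$. On each of its arcs, $p$ changes by at most $C\sigma$. Hence $p_v-1\le C\sigma$, which proves (12).

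For an integer $n\ge0$, put $I_n(\phi)=\int_0^\phi\xi^{-n}\sigma(\xi)^2\,d\xi$. By (12) and the Cauchy–Schwarz inequality,
$$\delta(\phi)^2\le C\phi^{n+1}I_n(\phi).\tag{13}$$

**Step 3: The deviation vanishes to every order.** We prove $\delta=O(\phi^{n+1})$ by induction on $n$. From here on, $C$ and $\alpha$ may depend on $n$. The case $n=0$ is Lipschitz continuity.

Assume the bound for $n$, and consider the potential
$$\Psi_n=\phi^{-n}\sum_e\big(k_ed_e^++y_ed_e^-\big)\ge0 .$$
It is locally Lipschitz on $(0,\alpha]$. By (8) and the induction hypothesis, $\Psi_n(\phi)\to0$ as $\phi\downarrow0$. Multiplying (9) by $\phi^{-n}$ yields
$$\Psi_n'+\kappa\phi^{-n}\sigma^2\le\sum_e\Big((\phi^{-n}k_e)'\,d_e^++(\phi^{-n}y_e)'\,d_e^-\Big)+C\phi^{-n}\delta^2.\tag{14}$$

Let $f\not\equiv0$ be one of the non-negative analytic functions $k_e$, $y_e$. If $f$ vanishes at $0$ to order at least $n$, then $(\phi^{-n}f)'$ is bounded. If the order is less than $n$, then $(\phi^{-n}f)'$ is negative near $0$. In both cases it is bounded above. By (8) and the induction hypothesis, the right side of (14) is therefore at most $C\delta$.

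Integrating (14) shows that $I_n$ is finite. Together with (13), it gives
$$I_n(\phi)\le C\int_0^\phi\delta\le C\phi^{(n+3)/2}I_n(\phi)^{1/2}.$$
Thus $I_n=O(\phi^{n+3})$, and (13) gives $\delta=O(\phi^{n+2})$.

**Step 4: The deviation is zero.** Fix $n$ larger than the orders of all $k_e$ and $y_e$ that do not vanish identically. The sum in (14) is then non-positive near $0$. Integrating and using (13), we get
$$I_n(\phi)\le C\int_0^\phi\xi^{-n}\delta(\xi)^2\,d\xi\le C\phi^2I_n(\phi).$$
Since $I_n(\phi)$ is finite, it vanishes for small $\phi$. By (13), so does $\delta$. ∎

## 5 Uniqueness of Earliest Arrival Times

A function is *right-analytic* if, for every $\theta$, it agrees on some interval $[\theta,\theta+\varepsilon)$ with a function that is analytic in a neighborhood of $\theta$. We make the following assumption, in addition to local integrability.

> **(A)** There is one commodity. The inflow rate, the capacities and the speed limits are right-analytic. The speed limits are positive. If $\nu_e(\theta)=0$, then $\nu_e$ vanishes on some interval $[\theta,\theta+\varepsilon)$.

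So a road may close gradually or abruptly, but it reopens with a jump. The inflow rate may vanish and may grow continuously from zero. Every instance covered by [17, Theorem 4] satisfies (A) and has $\Theta=\infty$.

An arc $e=uv$ is *active* at $\theta_0$ if $T_e(\ell_u(\theta_0))=\ell_v(\theta_0)<\infty$.

**Lemma 5.** *Assume (A), and consider a Nash flow over time and a time $\theta_0<\Theta$. On a right neighborhood of $\theta_0$, the finite labels are analytic. Their germs depend only on the instance, on $\ell(\theta_0)$, and on the set $E'$ of arcs active at $\theta_0$.*

*Proof.* We work on $[\theta_0,\theta_0+\varepsilon]$ and shrink $\varepsilon$ as needed. Infinite labels stay infinite, so we discard their nodes. The set $E'$ is acyclic because $a_e(\xi)>\xi$. By right-continuity, the minima in (3) are attained only in $E'$ throughout the interval. By Lemma 4(1), the departing flow uses only arcs of $E'$.

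**Local equations.** Let $e=uv\in E'$. By (1), $N_e$ is not constant on any right neighborhood of $\ell_v(\theta_0)$. By (A), $\nu_e$ is therefore analytic and bounded away from zero on such a neighborhood, and $o_e$ is the identity there. Also, $a_e$ is analytic with positive derivative on a right neighborhood of $\ell_u(\theta_0)$. From (4) and $T_e(\ell_u(\theta))\ge\ell_v(\theta)\ge\ell_v(\theta-)$ we obtain
$$T_e\circ\ell_u=\max\{a_e\circ\ell_u,\ \ell_v\}.\tag{15}$$

Put $D_e=\ell_v-a_e\circ\ell_u$, and call $e$ *resetting* if $D_e(\theta_0)>0$. Let $h_e=N_e\circ T_e\circ\ell_u=H_e\circ\ell_u$. By (2) and Lemma 4(2), increments between times $\theta_1<\theta_2$ satisfy
$$\Delta x_e\le\Delta h_e\le\Delta x_e+\big[N_e(a_e(\ell_u(\theta_2)))-h_e(\theta_1)\big]^+.\tag{16}$$
The last term is at most $C\Delta\ell_u$. It vanishes if $D_e(\theta_1)>0$ and $\theta_2$ is close to $\theta_1$. For a resetting arc it vanishes on the whole interval.

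By (3), $\Delta\ell_v\le C\max_{e=uv\in E'}\Delta h_e$. So all labels are Lipschitz, by induction in topological order.

Equations (3) and (15) give (L2). Where $D_e\ge0$, we have $h_e=N_e\circ\ell_v$. Where $D_e<0$, the arc does not attain the minimum in (3) and is not used. Together with (16), this gives (L3) in the variable $\theta$.

For $v\ne s$, put $w_v=\min_{e=uv\in E'}a_e\circ\ell_u$. By (L2) and (L3),
$$\ell_v\ge w_v,\quad\text{and almost everywhere on }\{\ell_v>w_v\}\text{ some arc }e=uv\text{ has }\ell_v'=\frac{x_e'}{\nu_e(\ell_v)}.\tag{17}$$

**Dead ends.** A node $v$ that cannot reach $t$ in $E'$ receives no flow, so (17) implies $\ell_v=\max\{\ell_v(\theta_0),w_v\}$. A minimum or maximum of finitely many analytic functions coincides with one of them on a right neighborhood. So the claim for these nodes follows, in topological order, from the claim for the others. We delete them. Now every node lies on an $s$-$t$-path in $E'$.

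**Case $r(\theta_0)>0$.** The substitution $\phi=R(\theta)-R(\theta_0)$ has an analytic inverse $\theta=\theta_0+b(\phi)$. Shift all node times and cumulative quantities so that they vanish at $\theta_0$, and replace $a_e$ by $-1$ on resetting arcs. This turns $(x,\ell)$ into a thin flow trajectory, for data determined by $\ell(\theta_0)$ and $E'$. Theorems 2 and 3 give
$$\ell_v(\theta)=\ell_v(\theta_0)+\bar\ell_v\big(R(\theta)-R(\theta_0)\big).\tag{18}$$

**Case $r(\theta_0)=0$.** Let $W$ consist of the heads of the resetting arcs and all nodes reachable from them in $E'$. Let $U\ni s$ be the set of remaining nodes. Every arc with head in $U$ is non-resetting and has its tail in $U$.

We claim that $\ell_v=w_v$ for $v\in U\setminus\{s\}$, and that all labels in $U$ are analytic with positive derivative. This is clear for $s$. Inductively, $w_v$ is analytic with $w_v'\ge\kappa>0$ and $w_v(\theta_0)=\ell_v(\theta_0)$. On $\{\ell_v>w_v\}$, (17) gives $\ell_v'\le Cr<\kappa$. Hence $\ell_v=w_v$. If $W=\emptyset$, we are done. Otherwise $t\in W$.

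Each $v\in W$ has an incoming arc that is resetting or has its tail in $W$. Applying (16) to these arcs with $\theta_1=\theta_0$ gives, inductively,
$$\ell_v(\theta)-\ell_v(\theta_0)\le C\big(R(\theta)-R(\theta_0)\big)=o(\theta-\theta_0)\qquad(v\in W).$$
If $r$ vanishes on a right neighborhood of $\theta_0$, these labels are constant there and we are done. Otherwise $r>0$ on $(\theta_0,\theta_0+\varepsilon]$.

By the last estimate, every non-resetting arc from $U$ to $W$ has $D_e<0$ for $\theta>\theta_0$. Such an arc carries no flow and is not needed in (3), so we delete it. Now (16) gives $\Delta\ell_v\le C\Delta R$ for all $v\in W$ on every subinterval. So these labels are Lipschitz functions of $\phi=R(\theta)-R(\theta_0)$.

Contract $U$ to a single source. All its outgoing arcs are resetting, so its label plays no role, and we may take $b(\phi)=\phi$. After shifting as before, we have a thin flow trajectory. Hence (18) holds for all $v\in W$. ∎

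**Theorem 4.** *Under assumption (A), a Nash flow over time exists, and all Nash flows over time have the same arrival time function $\ell_t$. On the interval $[0,\Theta)$ where $\ell_t$ is finite, they have the same labels at every node, and these labels are right-analytic wherever they are finite.*

*Proof.* Existence is Theorem 1, and right-analyticity is Lemma 5. Consider two Nash flows over time with labels $\ell$ and $\tilde\ell$, where $\Theta\le\tilde\Theta$. Let $\theta_0\le\Theta$ be maximal such that $\ell=\tilde\ell$ on $[0,\theta_0)$. We may assume that $\theta_0$ is finite.

By (3) and (4), both $\ell(\theta_0)$ and $\tilde\ell(\theta_0)$ solve the system
$$L_s=\theta_0,\qquad L_v=\min_{e=uv}o_e\big(\max\{a_e(L_u),\ell_v(\theta_0-)\}\big)\quad(v\neq s).$$
This system has only one solution in $[0,\infty]^V$. To see this, suppose that $L$ and $\tilde L$ are different solutions. Among the nodes where they differ, choose $v$ with $\min\{L_v,\tilde L_v\}$ smallest, say $L_v<\tilde L_v$. An arc $uv$ attaining $L_v$ has $L_u<L_v$. So $\tilde L_u=L_u$, and thus $\tilde L_v\le L_v$, a contradiction.

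Hence $\ell(\theta_0)=\tilde\ell(\theta_0)$, and by (4) the active arcs agree as well. If $\theta_0<\Theta$, Lemma 5 contradicts the maximality of $\theta_0$. So $\theta_0=\Theta$ and $\tilde\ell_t(\Theta)=\ell_t(\Theta)=\infty$, which gives $\tilde\Theta=\Theta$. ∎

In particular, the labels constructed in [17] are the labels of every equilibrium of that instance. Uniqueness also yields stability, and the approximating instances need not satisfy (A).

**Theorem 5.** *Let $\mu^n$ be Nash flows over time of a convergent sequence of instances. Then $(\mu^n)$ has a convergent subsequence, and every subsequential limit is a Nash flow over time of the limit instance. If the limit instance satisfies (A), then $\ell_t^n(\theta)\to\ell_t(\theta)$ for $dR$-almost all $\theta$.*

*Proof.* The measures are uniformly bounded on compact sets, so every subsequence has a convergent subsequence. Its limit $\mu$ lies in $X$ and is feasible by Lemma 2(3). If $\theta$ is in the support of $\mu_{P,0}$, every neighborhood of $\theta$ has positive $\mu^n_{P,0}$-measure for large $n$. So there are times $\theta^n\to\theta$ at which $P$ is optimal under $\mu^n$. By Lemma 3(2), $\mu$ is a Nash flow over time.

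Now assume (A). By Theorem 4, $\ell_t$ does not depend on the subsequence. Fix $\theta>0$ such that $\ell_t$ is continuous at $\theta$ and $R(\eta)<R(\theta)$ for all $\eta<\theta$. This holds for $dR$-almost all $\theta$.

Along a convergent subsequence, Lemma 3(1) gives $\limsup\ell^n_t(\theta)\le\ell_t(\theta)$. By the first paragraph and Lemma 3(2), for $dR$-almost every $\eta$ there are $\eta^n\to\eta$ with $\ell_t^n(\eta^n)\to\ell_t(\eta)$. Such $\eta<\theta$ exist arbitrarily close to $\theta$. By monotonicity, $\liminf\ell_t^n(\theta)\ge\ell_t(\theta)$. Every subsequence contains a convergent one, so the whole sequence converges at $\theta$. ∎

For instance, place periodic traffic lights in a constant network with one commodity and constant inflow. Let the cycle times tend to zero while the green fractions stay fixed. The equilibrium arrival times then converge almost everywhere to those of the constant network whose capacities are multiplied by the green fractions.

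**Example.** Take two parallel $s$-$t$-arcs with transit time $1$, and let $r\equiv3$. The capacities are $\nu_1(\xi)=1$ and $\nu_2(\xi)=\max\{1,2\xi-1\}$, except that both arcs are closed during $[3,7)$. While both arcs have a queue, (6) reduces to $\ell_t(\theta)^2-\ell_t(\theta_0)^2=3(\theta-\theta_0)$. This gives
$$\ell_t(\theta)=\begin{cases}\sqrt{1+3\theta}&0\le\theta<1,\\ \theta+1&1\le\theta<2,\\ \sqrt{43+3\theta}&2\le\theta<7,\\ \theta+1&\theta\ge7.\end{cases}$$
The first and third phases are not linear, and the label jumps from $3$ to $7$ at $\theta=2$. In the second phase, the first arc may receive any rate in $[0,1]$. So uniqueness does not extend from the labels to the flows.

## 6 Conclusion and Open Problems

Local integrability and non-negativity of the data suffice for the existence of Nash flows over time, for finitely many commodities. For one commodity under assumption (A), the arrival times are unique and right-analytic until the sink is cut off. The arrival times at the sink are also stable under weak perturbations of the data.

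Theorem 4 does not cover vanishing speed limits or a capacity that grows continuously from zero. In these cases the labels can move on different time scales, and the estimates in Theorem 3 do not apply as they stand. Does uniqueness persist for such right-analytic data? It would also be interesting to find a rate of convergence in Theorem 5 for fast traffic lights.

## References

1. C. D. Aliprantis, K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
2. P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154 (2000), 199–274.
3. P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.
4. X. Chen, X. Deng, C. Wang. Network topology that excludes Braess's paradox and maintains monotonicity in flows over time. arXiv:2609.32738, 2026.
5. A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
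6. R. Cominetti, J. Correa, A. Cristi, N. Olver, T. Oosterwijk, L. Vargas Koch. Computing thin flows in dynamic equilibria via linear exchange markets. arXiv:2612.24912, 2026.
7. R. Cominetti, J. Correa, O. Larré. Dynamic equilibria in fluid queueing networks. *Oper. Res.* 63 (2015), 21–34.
8. R. Cominetti, J. Correa, N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Oper. Res.* 70 (2022), 516–526.
9. N. R. Devanur, J. Garg, L. A. Végh. A rational convex program for linear Arrow–Debreu markets. *ACM Trans. Econ. Comput.* 5 (2016), 6:1–6:13.
10. L. R. Ford, D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
11. L. Graf, T. Harks, M. Markl. Stochastic prediction equilibrium for dynamic traffic assignment. arXiv:2409.12650, 2024.
12. K. Han, T. L. Friesz, T. Yao. Existence of simultaneous route and departure choice dynamic user equilibrium. arXiv:1211.0898, 2012.
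13. R. Koch, M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory Comput. Syst.* 49 (2011), 71–97.
14. F. Meunier, N. Wagner. Dynamic assignment: there is an equilibrium! arXiv:0810.2486, 2008.
15. L. Mocq, N. Olver, Y. Yang. Zeno behavior in Nash flows over time. 2026. https://nolver.net/zeno.
16. N. Olver, L. Sering, L. Vargas Koch. Continuity, uniqueness, and long-term behavior of Nash flows over time. *Oper. Res.* 74 (2026), 1748–1769. arXiv:2111.06877.
17. H. M. Pham, L. Sering. Dynamic equilibria in time-varying networks. arXiv:2007.01525, 2020.
18. P. J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica* 67 (1999), 1029–1056.
19. L. Sering. Multi-commodity Nash flows over time. arXiv:2010.02184, 2020.
20. W. S. Vickrey. Congestion theory and transport investment. *Amer. Econ. Rev.* 59 (1969), 251–260.

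## 7 Appendix: Technical Proofs

**Proof of Lemma 1.** We omit the index $e$.

(1) For finite $\xi_1\le\xi_2$, the set $T^{-1}([\xi_1,\xi_2])$ is an interval. On it, $H=N\circ T$ takes values in $[N(\xi_1),N(\xi_2)]$. By the first inequality in (2), its $dF$-measure is at most $N(\xi_2)-N(\xi_1)$.

(2) For $dF$-almost all $\theta$, we have $F(\eta)<F(\theta)$ for all $\eta<\theta$. If $T(\theta)<\infty$, the same inequality gives $N(T(\eta))=H(\eta)<H(\theta)=N(T(\theta))$. ∎

**Proof of Lemma 2.** Call $h$ a *plateau value* if $N=h$ on an interval of positive length. There are at most countably many plateau values. Let $Z$ consist of $0$, the discontinuities of $a$, and all $\theta$ for which $a(\theta)<\infty$ and $H(\theta)$ is a plateau value. By (2), each level set of $H$ is an interval on which $F$ is constant. So $Z$ is $dF$-null.

The functions $N^n$ and $F^n$ converge locally uniformly, since they are monotone and have continuous limits. As $a$ is monotone and right-continuous, $\eta^n\to\eta$ implies $\limsup a^n(\eta^n)\le a(\eta)$.

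(1) We may assume $a(\theta)<\infty$. Then $a^n(\theta^n)$ is bounded for large $n$. Choose $\eta^n\le\theta^n$ that attains the supremum defining $H^n(\theta^n)$ up to $1/n$. Along any subsequence with $\eta^n\to\eta$, we have
$$\limsup H^n(\theta^n)\le N(a(\eta))+F(\theta)-F(\eta)\le H(\theta).$$
Hence $\limsup H^n(\theta^n)\le H(\theta)$ along the whole sequence. If $\xi>T(\theta)$, then $N(\xi)>H(\theta)$. So $N^n(\xi)>H^n(\theta^n)$, and thus $T^n(\theta^n)\le\xi$, for large $n$.

(2) If $a(\theta)=\infty$, then $T^n(\theta^n)\ge a^n(\theta^n)\to\infty$, because $\theta=\infty$ or $a$ is continuous at $\theta$.

Otherwise, the supremum defining $H(\theta)$ may be restricted to continuity points $\eta\in(0,\theta)$ of $a$. This holds because $\theta>0$, $a$ is right-continuous, and $a$ is continuous at $\theta$. Therefore $\liminf H^n(\theta^n)\ge H(\theta)$. If $\xi<T(\theta)$, then $N(\xi)<H(\theta)$, since $H(\theta)$ is not a plateau value. So $T^n(\theta^n)\ge\xi$ for large $n$.

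(3) We use the extended continuous mapping theorem ([3, Theorem 5.5]; see also [5, Theorem 1.11.1]) in the following form. Suppose that finite measures $\rho^n$ converge weakly to $\rho$. Suppose also that uniformly bounded Borel functions satisfy $f^n(\theta^n)\to f(\theta)$ for $\rho$-almost all $\theta$ and all sequences $\theta^n\to\theta$. Then $\int f^n\,d\rho^n\to\int f\,d\rho$.

Let $\psi$ be continuous with support in $[0,M]$, and put $\psi(\infty)=0$. The functions $f^n=\psi\circ T^n$ and $f=\psi\circ T$ vanish beyond $M$. Since $\rho$ has no atoms, the restrictions of $\rho^n$ to $[0,M]$ converge weakly. By part 2 and $\rho(Z)=0$, the theorem applies. ∎

**Proof of Lemma 4.**

(1) For $\mu_{P,0}$-almost all $\theta<\Theta$, the path $P$ is optimal, so $T_P(\theta)<\infty$. Moreover, for almost all such $\theta$, every entry time along $P$ has the property in Lemma 1(2). If a node of $P$ could be reached strictly earlier, continuing along $P$ from there would reach $t$ strictly earlier. Removing cycles from the resulting walk does not delay the arrival. This contradicts the optimality of $P$.

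(2) By part 1, almost all flow that uses $e$ and departs by time $\theta$ enters $e$ by time $\ell_u(\theta)$. Flow departing later cannot enter before $\ell_u(\theta)$. Since $dF_e$ has no atoms, $F_e(\ell_u(\theta))=x_e(\theta)$. The outflow measure has no atoms either, and the same argument applies to it.

(3) Put $\eta_0=\ell_u(\theta)$ and $\beta=\max\{a_e(\eta_0),\ell_v(\theta-)\}$. We have $T_e(\eta_0)\ge\beta$, so we may assume $\beta<\infty$.

Let $\eta\le\eta_0$. As in part 2, almost all flow entering $e$ during $[\eta,\eta_0]$ departed before $\theta$. By part 1, it leaves $e$ during $[a_e(\eta),\beta]$. Lemma 1(1) gives
$$F_e(\eta_0)-F_e(\eta)\le N_e(\beta)-N_e(a_e(\eta)).$$
Hence $H_e(\eta_0)\le N_e(\beta)$, and so $T_e(\eta_0)\le o_e(\beta)$. If $T_e(\eta_0)=\infty$, this is an equality. Otherwise $H_e(\eta_0)=N_e(T_e(\eta_0))\ge N_e(\beta)$, and equality follows again. ∎
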